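# Exact Simulation of a Class of Finite-Variation Affine Processes with Infinitely Many Clustered Jumps

Claude

*Autonomous unpublished manuscript*

**(Short title: Exact Simulation of CBI Inflows)**

**Abstract**

We construct an exact sampler for continuous-state branching processes with immigration (CBI processes) whose self-exciting jumps may have infinite activity, and for multi-dimensional affine processes built on them. The state and its time integral are sampled jointly at finitely many times. We assume that there is no diffusion part and that the branching coordinates start from positive values. The jumps have finite variation and finite mean, and lie along finitely many rays in the span of those of infinite activity. No density is assumed. The sampler terminates almost surely using only increments and jumps of the driving subordinators. Its expected cost is finite if their bridges can also be sampled and the Lévy measures satisfy moment and power-type conditions. Tempered stable jumps of any index in $(0,1)$ meet these requirements with uniform random variables alone. This gives the exact discretization missing from Yoshioka's dam model, including the unconstrained reservoir under piecewise affine feedback. The method hides a few jump times and expresses the resulting Jacobian through ancestral lineages.

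## 1. Introduction

### 1.1 Study background

Yoshioka [1] models the inflow to a reservoir by a CBI process with tempered stable jumps, so that a flood raises the rate of further floods. The fitted index is $\alpha=0.923$. Every time interval then contains infinitely many jumps, and each of them changes the intensity of the later ones.

The control problem in [1] is solved by Monte-Carlo simulation with an Euler scheme. The observed convergence is slower than for an Ornstein–Uhlenbeck inflow. One suggested cause is that no exact discretization of the CBI process was available [1, Section 4.5]. The water balance involves the integral of the inflow, so the inflow and its integral must be sampled together.

### 1.2 Mathematical background

CBI processes belong to the affine class [2]. Caballero, Pérez Garmendia and Uribe Bravo [3] construct affine processes by multiparameter time changes of Lévy processes and prove the convergence of an Euler scheme.

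Exact samplers are known for tempered stable Ornstein–Uhlenbeck processes [4, 5], whose jump intensity does not depend on the state. They are also known for self-exciting point processes with CIR or Lévy-driven intensities [6, 7], where finitely many jumps feed back. Transform inversion, as in [8], carries a numerical error. Certified bounds can remove this error in principle [9] when there is a regular density, but here the transform itself solves a generalized Riccati equation. Apart from special mechanisms with explicit transforms, we know of no exact sampler when the self-exciting jumps have infinite activity.

For diffusions, exact simulation was developed in [10] and extended to several dimensions in [11], at infinite expected cost. Blanchet, Jin and Liu [12] obtained finite expected cost for uniformly elliptic diffusions with bounded coefficients. Their Gaussian proposals are not available for our degenerate pure-jump dynamics.

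### 1.3 Objectives and contributions

Our objective is **Theorem 1**. Under condition (H1) below, it reduces the exact simulation of the affine process to sampling problems for its driving subordinators. Under (H2), and with bridges, the expected cost is finite.

The construction has three parts. First, we hide the times of a few jumps, so that the integrated process has a conditional density on an affine subspace. Second, we show that the Jacobian in this density is an expectation over finite ancestral lineages. Third, we turn the lineages into an acceptance coin, without evaluating the density.

Several tools are borrowed. Differentiation in jump times goes back to Carlen and Pardoux [13]. Our stability estimate is a quantitative form of the time-shift comparison in [3]. Deciding inequalities by successive refinement is the series method [9], and the Bernoulli factories come from [14, 15].

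### 1.4 Structure of this paper

**Section 2** states the model and the main result. **Section 3** analyzes the dependence on the hidden times. **Section 4** gives the sampler and its application to a reservoir, and **Section 5** concludes. **Appendix A** treats tempered stable drivers. **Appendices B** and **C** contain the remaining proofs.

## 2. System dynamics and main result

### 2.1 Target dynamics

Fix $1\le d\le N$. Take finitely many independent driftless subordinators $S_r$ with Lévy measures $\nu_r$. Each has a direction $v_r\in\mathbb R^N\setminus\{0\}$ and a clock index $i(r)\in\{0,\dots,d\}$. Consider

$$Z_s=z+\beta s+BA(s)+\sum_r v_rS_r\big(A_{i(r)}(s)\big),\qquad A(s)=\int_0^sZ_u\,\mathrm du,\qquad A_0(s)=s. \tag{1}$$

For $j\le d$ we require

$$z_j>0,\quad \beta_j\ge0,\quad v_{rj}\ge0,\quad B_{ji}\ge0\ \ (i\le d,\ i\ne j),\quad B_{ji}=0\ \ (i>d). \tag{2}$$

By [3, Theorem 1], equation (1) has a unique solution in $\mathbb R_+^d\times\mathbb R^{N-d}$, and it is an affine Markov process. It jumps by $yv_r$ at rate $Z_{i(r)}\nu_r(\mathrm dy)$, or at rate $\nu_r(\mathrm dy)$ if $i(r)=0$. We use two conditions.

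**(H1)** Each $S_r(1)$ has finite mean. At least one $\nu_r$ is infinite, and every $v_r$ lies in the span of the directions with infinite Lévy measure.

**(H2)** Each $S_r(1)$ has moments of all orders, and $\int_0^1y^\gamma\nu_r(\mathrm dy)<\infty$ for some $\gamma\in(0,1)$. For some $\gamma_0>0$, each infinite $\nu_r$ satisfies $\nu_r([y,\infty))\ge y^{-\gamma_0}$ for small $y$.

For $d=N=1$, condition (H1) covers every finite-variation CBI process with finite mean and infinite jump activity. The Lévy measures may be singular or purely atomic.

### 2.2 Computational model

Real arithmetic, comparisons, elementary functions and uniform random variables have unit cost. Constants depending only on the model are built into the algorithm. In particular, $e^{Bs}$ is an elementary expression in $s$. The drivers are accessed through the following primitives, each of unit or uniformly bounded expected cost.

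- **(P1)** Sample $S_r(h)$ for a given $h$.
- **(P2)** For infinite $\nu_r$ and given $h$, sample the next point, in increasing order of $\theta>0$, of a Poisson process with intensity $h\,ye^{-\theta y}\nu_r(\mathrm dy)\,\mathrm d\theta$.
- **(P3)** Sample $S_r(h')$ given $S_r(h)$, for $0<h'<h$.

With (P1) and (P3), a single path of $S_r$ can be evaluated consistently at adaptively chosen points.

### 2.3 Main result

***Theorem 1*** *Assume (2) and (H1), and fix $0<t_1<\dots<t_k$.*

*(i) There is an algorithm using (P1) and (P2) that terminates almost surely and returns an exact sample of $(Z_{t_l},A(t_l))_{l\le k}$.*

*(ii) If (H2) holds and (P3) is also available, there is such an algorithm with expected cost at most*

$$c\Big(1+|z|+\max_{j\le d}z_j^{-1}\Big)^p,$$

*where $c$ and $p$ depend only on the model and the times.*

***Corollary 1*** *Assume (2), and let $\nu_r(\mathrm dy)=c_ry^{-1-\alpha_r}e^{-b_ry}\mathrm dy$ with $c_r,b_r>0$ and $0<\alpha_r<1$. Then the conclusion of Theorem 1(ii) holds for an algorithm using only uniform random variables and elementary operations.*

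## 3. Mathematical analysis

Throughout, $c$ and $p$ denote positive constants that depend only on the model and may change between occurrences. By the Markov property, it suffices to treat one step $[0,t]$ with $t\le t_0$, where $t_0$ is chosen below.

### 3.1 Splitting the clocks

Choose $\rho\ge0$ with $B_{jj}+\rho\ge0$ for $j\le d$. Put $\ell=\min\{1,z_1/6,\dots,z_d/6\}$, and let $\mathbf e$ have $d$ ones followed by zeros.

Replace each $S_r$ with $i(r)\ge1$ by two independent drivers with direction $v_r$. One has Lévy measure $\ell\nu_r$ and clock index $0$. The other has Lévy measure $\nu_r$ and runs on the clock $A_{i(r)}(s)-\ell s$. Denote the resulting jump drivers, including the original ones of index $0$, by $L_r$, $r\in\mathcal J$. A driver is *external* if its clock index is $0$, and *internal* otherwise. The equation for $C(s)=A(s)-\ell s\mathbf e$ is

$$C'(s)=z-\ell\mathbf e+(\beta+\ell B\mathbf e)s+BC(s)+\sum_{r\in\mathcal J}v_rL_r\big(C_{i(r)}(s)\big), \tag{3}$$

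with $C(0)=0$ and $C_0(s)=s$. We consider solutions whose first $d$ coordinates are nondecreasing.

Add $d+1$ linear drivers $L_r(u)=u$. The one with clock $i\ge1$ has direction $(B_{ji}+\rho1_{j=i})_{j\le d}$. The external one has direction $(\beta_j+\ell(B\mathbf e)_j+\ell\rho)_{j\le d}$. These directions are nonnegative. Let $\mathcal D$ be the set of all drivers, and put $R=C'$. For $j\le d$,

$$R_j(s)=z_j-\ell-\rho\ell s-\rho C_j(s)+\sum_{r\in\mathcal D}v_{rj}L_r\big(C_{i(r)}(s)\big). \tag{4}$$

If $m_r$ is the Stieltjes measure of $L_r\circ C_{i(r)}$, this is equivalent to

$$R_j(s)=z_je^{-\rho s}-\ell+\sum_{r\in\mathcal D}v_{rj}\int_{[0,s]}e^{-\rho(s-u)}m_r(\mathrm du). \tag{5}$$

Choose $t_0\le1$ with $\rho t_0\le1$ and $t_0\sum_{\rm internal}|v_r|\,\mathbb EL_r(1)\le1/2$. This choice does not depend on $z$. Let $\bar C$ be the smallest of $1,2,4,\dots$ such that

$$t\Big(1+|z|+\sum_{\rm external}|v_r|L_r(t)+\sum_{\rm internal}|v_r|L_r(\bar C)\Big)<\bar C, \tag{6}$$

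and put $M=\bar C/t$. The law of large numbers shows that $\bar C<\infty$. By (4)–(6),

$$\ell\le R_j\le M,\qquad C_j<\bar C\qquad\text{on }[0,t],\quad j\le d. \tag{7}$$

These bounds persist if the jump inputs are replaced by smaller nonnegative nondecreasing ones. We stop internal jump drivers at $\bar C$ and external ones at $t$, and extend them by zero to the negative axis. Their total mass is at most $cM$.

An *$\varepsilon$-solution* is an absolutely continuous curve $\hat C$ from $0$ that satisfies (7) and the following relaxed form of (3). Each jump input may take any value between $L_r(\hat C_{i(r)}-\varepsilon)-\varepsilon$ and $L_r(\hat C_{i(r)}+\varepsilon)+\varepsilon$.

***Proposition 1*** *Two $\varepsilon$-solutions differ by at most $c(M/\ell)^2\varepsilon$ on $[0,t]$. Equation (3) has a unique solution, which can be computed to any accuracy from finitely many values of the drivers. The pair $(R(t)+\ell\mathbf e,\ C(t)+\ell t\mathbf e)$ has the law of $(Z_t,A(t))$.*

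Let $\mathcal U$ be the smallest $B$-invariant subspace containing the jump directions, and put $n=\dim\mathcal U$. Determinants in $\mathcal U$ refer to a fixed orthonormal basis. If $C^\circ$ is the value of $C(t)$ when the jump drivers are deleted, then $C(t)-C^\circ\in\mathcal U$ and $|C(t)-C^\circ|\le cM$.

### 3.2 Hidden jumps

Put $s_w=tw/(w+1)$. The $w$th *window* is $[s_{w-1},s_w]$, and its length is $h=t/(w(w+1))$. For $w=1,2,\dots$, carry out the following three steps.

**Choice of directions.** Choose external drivers $r_1,\dots,r_n$ of infinite activity, with repetitions allowed, and points $\tau_k$ in the window. Put $b_k=e^{B(s_w-\tau_k)}v_{r_k}$. We require $|\det(b_1,\dots,b_n)|$ to be at least half its maximum over all choices.

By (H1), this determinant is a nonzero analytic function of the variables $s_w-\tau_k$ for some choice of drivers. The maximum is therefore at least $ch^p$, and a deterministic grid search finds a valid choice at cost polynomial in $1/h$.

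By Cramer's rule and (H1), the vectors $e^{Bu}v_r$, for $0\le u\le h$ and $r\in\mathcal J$, have coordinates bounded by $c$ in the basis $(b_k)$. Take intervals $J_k\ni\tau_k$ in the window, of common length $ch^p$, such that

$$\text{the coordinates of }e^{B(s_w-u)}v_{r_k}-b_k\text{ have modulus at most }1/(4n)\quad\text{for }u\in J_k. \tag{8}$$

Condition (8) forces intervals belonging to the same driver to be disjoint.

**Hiding a jump.** Give each jump $y$ of $L_{r_k}$ in $J_k$ an independent exponential label $\theta$ of rate $y$. Use (P2) to list the jumps by increasing label, and stop at the first one with $\theta y\ge1$. Denote its label, size and time by $\theta_k,y_k,\sigma_k$. We do not draw $\sigma_k$. The earlier listed jumps receive independent uniform times.

Given the list, the unlisted jumps form a subordinator whose Lévy measure is multiplied by $e^{-\theta_ky}$. This exponential tilt does not change the bridges. A tilted increment is obtained by accepting an untilted increment $x$ with probability $e^{-\theta_kx}$.

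**Testing the window.** Define $\bar C_w\le\bar C$ and $M_w=\bar C_w/t$ as in (6), with the external jump drivers stopped at $s_w$. For $i\le d$, compute dyadic numbers

$$c_i^-\in C_i(s_{w-1})+[-2h,-h],\qquad c_i^+\in C_i(s_{w-1})+[(M_w+1)h,(M_w+2)h].$$

Call the window *quiet* if

$$\sum_{r\in\mathcal J\ \rm internal}\Big(L_r\big(c^+_{i(r)}\wedge\bar C_w\big)-L_r\big(c^-_{i(r)}\big)\Big)\le\eta_0\ell, \tag{9}$$

where $\eta_0\in(0,1]$ is a small constant of the model. If the window is not quiet, draw its hidden times and pass to the next window.

Let $W$ be the first quiet window. From now on, $b_k,J_k,y_k,\sigma_k$ refer to it. After $s_W$, the external drivers continue as fresh subordinators. Let $\omega$ denote all the randomness of the drivers except $\sigma=(\sigma_1,\dots,\sigma_n)$.

The test of a window does not use its hidden times. Hence, given $\omega$, the vector $\sigma$ is uniform on the cube $J=J_1\times\dots\times J_n$. For fixed $\omega$, define

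$$F:J\to\mathcal U,\qquad F(\sigma)=C(t)-C^\circ.$$

We write $K$ for any bound of the form $c\Lambda^p$, where $\Lambda=M+\ell^{-1}+W+\max_ky_k^{-1}$. Such bounds are known to the algorithm.

***Proposition 2*** *Almost surely, all the lists terminate and $W\le c(M/\ell)^2$. Moreover,*

$$K^{-1}|\sigma-\tilde\sigma|\le|F(\sigma)-F(\tilde\sigma)|\le K|\sigma-\tilde\sigma|\qquad(\sigma,\tilde\sigma\in J). \tag{10}$$

By the area formula, the conditional density of $F(\sigma)$ at $\xi\in F(J)$ is

$$\frac1{|J|\,|\det F'(F^{-1}(\xi))|}. \tag{11}$$

### 3.3 An ancestral formula for the Jacobian

The Jacobian in (11) depends on infinitely many jumps. We now represent it by a finite random experiment. For this purpose, regard the hidden jumps as $n$ separate external jump drivers.

A *particle* is a pair $P=(r,x)$ with $r\in\mathcal D$. The mass coordinate $x$ ranges over $(0,L_r(\bar C)]$ for internal drivers and over $(0,L_r(t)]$ for external ones. Particles carry Lebesgue measure $\mathrm dP$, of total mass at most $cM$. A particle is *born* if $x\le L_r(C_{i(r)}(t))$, and its birth time is then

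$$T(P)=\inf\{s:L_r(C_{i(r)}(s))\ge x\}.$$

Thus $m_r$ is the image under $T$ of the born particles of driver $r$. Among born particles, $P'=(r',x')$ *precedes* $P$ if $r'=r$ and $x'<x$, or if $r'\ne r$ and $T(P')<T(P)$.

Call a pair of born particles *relevant* if their drivers differ and at least one is internal. Put

$$\Xi_\lambda=\iint_{\rm relevant}|T(P)-T(P')|^{-\lambda}\,\mathrm dP\,\mathrm dP'.$$

***Proposition 3*** *Almost surely, the relevant pairs with equal birth times form a null set, as do the particles born exactly at $t$. Under (H2), $\mathbb E\,\Xi_\lambda\le c(1-\lambda)^{-1}\mathbb EM^2$ for $0<\lambda<1$.*

Add a point of weight one, called the *root*, to the particle space. Put $K_1=|z|+\sum_{r\in\mathcal D}|v_r|$. Let $P=(r,x)$ be a born internal particle, and write $j=i(r)$ and $s=T(P)$. Its *parent* is the first accepted candidate in a sequence of independent draws from the normalized particle space, with the following rules:

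- The root is accepted with probability $(z_je^{-\rho s}-\ell)/K_1$.
- A particle $P'=(r',x')$ that precedes $P$ is accepted with probability $v_{r'j}e^{-\rho(s-T(P'))}/K_1$.
- All other candidates are rejected.

The *lineage* of a born particle follows parents until it reaches the root or an external particle. The lineage of an external particle ends at that particle. Since $z_je^{-\rho s}-\ell\ge\ell$, each draw ends the lineage with probability at least $1/K$. Let $f_k(P)$ be the probability that it ends in the $k$th hidden jump.

***Proposition 4*** *For almost every $\omega$ and almost every $\sigma\in J$,*

$$-\frac{\partial F}{\partial\sigma_k}=\int e^{B(t-T(P))}v_r\,f_k(P)\,\mathrm dP, \tag{12}$$

*where the integral is over the born particles $P=(r,x)$ of the jump drivers. Furthermore, $K^{-1}\le|\det F'|\le K$, and $\det(-F')$ has the sign of $\det(b_1,\dots,b_n)$.*

In words, delaying a hidden jump reduces the time integral at a rate equal to the contribution of its descendants at time $t$.

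## 4. Numerical scheme

### 4.1 Inversion and comparisons

Given $\xi\in\mathcal U$, subdivide $J$ dyadically. For a cube of side $\varepsilon$, compute $F$ at its centre within $\varepsilon$. Keep the cube if the result is within $(K\sqrt n+1)\varepsilon$ of $\xi$, with $K$ from (10), and subdivide only the kept cubes. A cube containing a preimage of $\xi$ is always kept. By (10), each generation keeps at most $K$ cubes, for a larger $K$.

If no cube remains, then $\xi\notin F(J)$. Conversely, invariance of domain and (10) show that the image of a ball of radius $u$ in $J$ contains the ball of radius $u/K$ about the image of its centre. A kept centre at distance greater than $K\varepsilon$ from $\partial J$, for a suitable $K$, therefore certifies that $\xi\in F(J)$. One of these two outcomes occurs once $K\varepsilon<\operatorname{dist}(\xi,F(\partial J))$.

If $\xi\in F(J)$, the kept centres approximate $F^{-1}(\xi)$ within $K\varepsilon$. For this preimage, whether a particle is born is decided exactly, because $C(t)=C^\circ+\xi$. Its birth time is computed to any accuracy by locating $\inf\{u:L_r(u)\ge x\}$ through bisection and then using Proposition 1 and (7). Each strict inequality needed in a lineage is thus decided in finite time.

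### 4.2 The acceptance coin

Draw a particle uniformly from those of the jump drivers, and follow its lineage if it is born. By (12), this gives an unbiased estimator of any entry of $-F'$, bounded by a known $K_2=cM$. Compare the estimator with an independent uniform variable on $[-K_2,K_2]$. The result is a random sign whose mean is the entry divided by $K_2$.

Multiply $n$ independent such signs along a uniform random permutation. Then multiply by the signs of the permutation and of $\det(b_1,\dots,b_n)$. We obtain a random sign with mean

$$D=\frac{|\det F'|}{n!\,K_2^n}\in[2\kappa,1],$$

where $\kappa=1/K$ is known. It equals $-1$ with probability $(1-D)/2$.

We use Huber's theorem [15, Theorem 1]: if $a>1$ and $\kappa>0$ are known and $ax\le1-\kappa$, a coin of probability $ax$ can be produced from at most $9.5a/\kappa$ expected flips of a coin of unknown probability $x$.

With probability $2/(2+\kappa)$, flip the $(1-D)/2$ coin, and otherwise return heads. The heads probability is $(1-D+\kappa)/(2+\kappa)$. Apply Huber's theorem with $a=2+\kappa$ and take the complement. This gives a $(D-\kappa)$ coin.

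Finally, choose fairly between a $\kappa$ coin and a $(D-\kappa)$ coin, flip it, and repeat until heads appears. Accept if it came from the $\kappa$ coin. The acceptance probability is $\kappa/D$, which is proportional to (11). The expected number of lineages is at most $K$.

### 4.3 The sampler

**(Pseudo-code)**

1. Find the first quiet window, leaving its hidden times undrawn. Compute $\bar C$.
2. Choose a cube in $\mathcal U$, centred at $0$ and containing $F(J)$, whose side is a power of two between $1$ and $cM$.
3. Draw $\xi$ uniformly from this cube. If $\xi\notin F(J)$, repeat this step.
4. Flip the coin of **Section 4.2** at $F^{-1}(\xi)$. On rejection, return to Step 3.
5. Set $C(t)=C^\circ+\xi$ and evaluate $R(t)$ from (3). Return $(R(t)+\ell\mathbf e,\ C(t)+\ell t\mathbf e)$.

The same driver paths are used for all proposals. Step 5 does not need $\sigma$, because the values of the external drivers at $t$ do not depend on it.

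### 4.4 Application to a dam and reservoir system

The inflow, outflow and water volume of the unconstrained model in [1] can be written as

$$Q_s=Q_0+\rho\int_0^s(\underline Q-Q_u)\,\mathrm du+S\Big(\int_0^sQ_u\,\mathrm du\Big),\qquad q_s'=a_s,\qquad V_s'=Q_s-q_s.$$

Here $S$ is a tempered stable subordinator of index $\alpha\in(0,1)$, and $a$ is the control.

***Corollary 2*** *Let $Q_0>0$ and fix a finite time grid. The values of $(Q,q,V)$ on the grid can be sampled exactly, at finite expected cost, in each of the following cases.*

*(a) On each grid interval, $a_s$ is an affine function of $(Q_s,q_s,V_s)$ with deterministic constant coefficients.*

*(b) On each grid interval, $a$ is constant and is any measurable function, evaluated at unit cost, of the grid values observed so far.*

In case (a), apply Corollary 1 on each interval with $d=1$ and $N=3$. The costs add up as at the end of **Appendix C**. In case (b), apply it with $N=1$ to sample $Q$ and its integral, from which $q$ and $V$ are explicit.

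## 5. Conclusion and Perspectives

Under (2) and (H1), infinitely many self-exciting jumps do not prevent exact simulation. With (H2) and bridges, the expected cost is finite. The reason is a gap between two exponents: accuracy $\varepsilon$ costs about $\varepsilon^{-\gamma}$ with $\gamma<1$, while a comparison needs that accuracy with probability about $\varepsilon$.

The constants are large, and we do not claim that the sampler is faster than an Euler scheme at practical tolerances. The result does not cover infinite variation, diffusion parts, or branching coordinates started at zero. It also does not cover reflection of the water volume between grid times, which is the next step needed for the constrained problem in [1].

## Appendix A: Tempered stable drivers

***Proof of Corollary 1***

Conditions (H1) and (H2) hold, so we only need to implement the primitives. Devroye's generator [16] samples exponentially tilted positive stable laws in expected time bounded uniformly in the parameters. This gives (P1). In (P2), the labels have intensity proportional to $(b+\theta)^{\alpha-1}$ and are sampled by inversion. Given its label, a jump is gamma distributed with shape $1-\alpha$ and rate $b+\theta$.

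For completeness, we give a rejection method for (P3). By tilting, scaling and symmetry, it suffices to sample a density proportional to $f_\lambda(y)f_{1-\lambda}(m-y)$ with $\lambda\le1/2$. In this appendix, $f_\mu$ is the density with Laplace transform $e^{-\mu s^\alpha}$. Put $a=\alpha/(1-\alpha)$. Kanter's formula [17] states that $f_\mu(y)=\pi^{-1}\int_0^\pi g_\mu(y,u)\,\mathrm du$, where

$$g_\mu=\frac ay\,we^{-w},\qquad w=\mu^{1/(1-\alpha)}\mathcal A(u)y^{-a},\qquad \mathcal A(u)^{1-\alpha}=\frac{\sin^\alpha(\alpha u)\sin^{1-\alpha}((1-\alpha)u)}{\sin u}.$$

*Case $m>1$.* We have $\mathcal A(u)\le c(\pi-u)^{-1/(1-\alpha)}$. Hence, for $y\ge m/2$ and $\mu\le1$,

$$g_\mu(y,u)\le cm^{-1}\big(1+(\pi-u)m^\alpha\big)^{-1/(1-\alpha)}.$$

This envelope has integral at most $cm^{-1-\alpha}$ and is sampled by inversion. Choose one of the two time intervals fairly, draw its stable increment $y$, and reject if $y>m/2$. Draw $u$ from the envelope. Accept with probability $g_\mu(m-y,u)$ divided by the envelope, where $\mu$ is the length of the other interval. The accepted pair of increments has the required law. The success probability is at least $cm^{1+\alpha}f_1(m)$, which is bounded below.

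*Case $m\le1$.* Put $\theta=(\alpha/m)^{1/(1-\alpha)}$, $\Theta=\theta^\alpha\ge\alpha^a$ and $\mathcal B=\mathcal A/\mathcal A(0+)$. Substituting $y=\mu mx$ gives

$$e^{\mu\Theta-\theta y}g_\mu(y,u)=\frac{\alpha\Theta}m\,\mathcal Bx^{-a-1}e^{-\mu\Theta H},\qquad H=\alpha x+(1-\alpha)\mathcal Bx^{-a}-1. \tag{13}$$

The arithmetic–geometric mean inequality and the power series of $\log(\sin u/u)$ give $H\ge\mathcal B^{1-\alpha}-1\ge\alpha(1-\alpha)u^2/2$. Also, $\mathcal Bx^{-a-1}\le c(1+H)^{1/\alpha}$. For $\mu\ge1/2$, expression (13) is therefore at most $c(\Theta/m)e^{-c'\Theta u^2}$ for some $c'>0$.

Draw $y$ from $e^{\lambda\Theta-\theta y}f_\lambda(y)$ and $u$ from this half-normal envelope. Reject unless $y<m$ and $u<\pi$. Otherwise accept with the ratio of (13) to the envelope, evaluated at $m-y$ and $\mu=1-\lambda$. The tilts cancel, so the accepted law is correct. The success probability is a constant times

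$$\Theta^{1/2}\int_0^\pi\mathcal B(u)e^{-\Theta(1-\alpha)(\mathcal B(u)-1)}\mathrm du.$$

It is bounded below because $\mathcal B(u)-1=O(u^2)$ near zero. □

## Appendix B: Proofs of the propositions

The *mollified system* is (3) with each jump driver convolved with a smooth probability density $\varphi$ supported in $(0,\varepsilon)$. Its solution is an $\varepsilon$-solution.

***Proof of Proposition 1***

*Stability.* Let $C$ and $\hat C$ be $\varepsilon$-solutions. Put $\varepsilon'=\varepsilon(1+\sum_{r\in\mathcal J}|v_r|)$ and

$$\eta(s)=\frac{3\varepsilon'}\ell e^{(2\rho+1)s},\qquad g_j(s)=\hat C_j(s+\eta(s))-C_j(s),$$

for $s+\eta(s)\le t$. Then $g_j(0)\ge3\varepsilon'$ for $1\le j\le d$, and $g_0=\eta\ge3\varepsilon'$. As long as all $g_i\ge2\varepsilon'$, equation (4) and monotonicity of the drivers give, almost everywhere,

$$g_j'\ge\ell\eta'-\rho\ell\eta-\rho g_j-2\varepsilon'\ge\rho(3\varepsilon'-g_j).$$

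Thus $g_j\ge3\varepsilon'$ persists. Since the speeds are at most $M$, it follows that $C_j\le\hat C_j+2M\eta(t)$ on all of $[0,t]$. This bound is trivial if $\eta(0)>t$. By symmetry, the first $d$ coordinates differ by at most $\varepsilon''=cM\varepsilon/\ell$.

For the other coordinates, the speed bound gives

$$\int_0^t\big[L_r(C_{i(r)}+\varepsilon''+\varepsilon)-L_r(C_{i(r)}-\varepsilon''-\varepsilon)\big]\mathrm ds\le cM(\varepsilon''+\varepsilon)/\ell.$$

Gronwall's inequality completes the estimate, and uniqueness follows.

*Existence.* The mollified solutions converge uniformly. The limiting clocks are strictly increasing, so they lie at continuity points of the drivers for almost every time. The limit therefore solves (3).

*Computation.* Bisect $[0,\bar C]$, or $[0,t]$ for an external driver, until every cell has length at most $\varepsilon$ or increment at most $\varepsilon$. Hold each jump input at its value at the left end of its current cell. Equation (3) is then linear and has an explicit solution.

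By bisection in time, find a time at which some clock has left its cell and none has overshot by more than $\varepsilon$. Update the cells and continue until time $t$. The clocks increase, so each cell is left at most once. The resulting curve is a $2\varepsilon$-solution.

*Equality in law.* Delete all jumps smaller than a positive threshold in (1) and (3). Both equations then describe a Markov process with finitely many jumps. They have the same flow between jumps and the same jump rates, since $(Z_i-\ell)\nu_r+\ell\nu_r=Z_i\nu_r$.

As the threshold tends to zero, the drivers converge locally uniformly. The stability proof also applies to (1), whose clock speeds are at least $2\ell$. The integrated paths therefore have the same law in the limit. Their left derivatives at $t$ give the states, because neither process jumps at a fixed time. For (1) this is stochastic continuity, and for (3) it is shown in the proof of Proposition 3, which does not use the equality in law. □

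***Proof of Proposition 2***

*Termination.* In a list on $J_k$, the expected number of jumps with $\theta\le x$ and $\theta y\ge1$ is at least

$$\ell|J_k|\,(e^{-1}-e^{-2})\,\nu([2/x,\infty)), \tag{14}$$

where $\nu$ is the corresponding infinite Lévy measure in (1). This tends to infinity with $x$, so the list terminates.

Consider the windows with $w_0\le w<2w_0$. Their lengths agree within a factor of four. Each clock advances by at least $\ell h$ in a window, while a test interval has length at most $(M+4)h$. Hence each clock position belongs to at most $cM/\ell$ test intervals. The total mass is at most $cM$, so at most $cM^2/\ell^2$ of these windows violate (9). This proves the bound on $W$.

*The quiet window.* Work in the mollified system, with $[\sigma_k,\sigma_k+\varepsilon]\subset J_k$. The vector $\delta^k=-\partial C/\partial\sigma_k$ satisfies

$$\delta^k(s)=\int_0^se^{B(s-u)}\Big[y_kv_{r_k}\varphi(u-\sigma_k)+\sum_{r\in\mathcal J\ \rm internal}v_rL_r'(C_{i(r)}(u))\,\delta^k_{i(r)}(u)\Big]\mathrm du. \tag{15}$$

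It vanishes before the window. For small $\varepsilon$, (7) and (9) bound the integral of $\sum L_r'(C_{i(r)})$ over the window by $\eta_0$. Gronwall's inequality gives $|\delta^k|\le cy_k$ there.

By (8) and (15), the coordinates of $\delta^k(s_W)/y_k-b_k$ in the basis $(b_l)$ have modulus at most $1/(4n)+c\eta_0$. Fix $\eta_0$ so that this is at most $1/(2n)$. The coordinate matrix of $(\delta^k(s_W)/y_k)_k$ is then within $1/2$ of the identity in operator norm, and so are its averages along segments in $\sigma$. Thus $\sigma\mapsto C(s_W)$ is bi-Lipschitz with constant $K$, and $(\delta^k(s_W))_k$ has the orientation of $(b_k)$.

*The remaining flow.* Let $G(s,C)$ be the mollified vector field. Replace $G_j$, for $j\le d$, by $\chi(G_j)$. Here $\chi$ is smooth, takes values in $[\ell/2,2M]$, equals the identity on $[\ell,M]$, and satisfies $0\le\chi'\le1$. This does not change our trajectories. The new flow from $s_W$ to $t$ is a diffeomorphism of $\mathbb R^N$.

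Its first $d$ coordinates form a closed system, whose linearization $H$ has nonnegative off-diagonal entries. Along any trajectory, (4) shows that the velocity $R$ of this system satisfies

$$R'\ge HR-\rho\ell\mathbf 1\ge HR-2\rho R.$$

The fundamental matrix $\Phi$ of $H$ is nonnegative, so $\Phi(s,s_W)R(s_W)\le e^2R(s)$. Its entries are therefore at most $4e^2M/\ell$.

The other rows of the derivative of the flow are bounded by $K$, by variation of constants and $\int L_r'(C_{i(r)})\,\mathrm ds\le cM/\ell$. The divergence of the field is at least $-c$, so the Jacobian determinant is at least $e^{-c}$. The inverse derivative is consequently bounded by $K$ as well, and the flow is globally bi-Lipschitz.

This proves (10) for the mollified map. By (15), the vectors $\delta^k(s)$ remain in $\mathcal U$. They stay independent on $[s_W,t]$ and hence keep their orientation.

Let $\varepsilon\to0$ to obtain (10) in the interior of $J$. Moving $\sigma$ by $\varepsilon$ produces an $\varepsilon$-solution, so $F$ is continuous and (10) extends to $J$. □

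***Proof of Proposition 3***

Merge the hidden jumps back into their drivers, which are then independent subordinators. Put $R_0=1$. For distinct $r,r'\in\mathcal D$ and $\varepsilon\ge0$, we claim that

$$\mathbb E\int_{[0,t]}m_r([s-\varepsilon,s])\,m_{r'}(\mathrm ds)=\mathbb EL_{r'}(1)\ \mathbb E\int_0^tm_r([s-\varepsilon,s])R_{i(r')}(s)\,\mathrm ds. \tag{16}$$

This is immediate if $r'$ is linear. Otherwise, apply the Mecke formula [18, Theorem 4.1] to the jumps of $L_{r'}$. It replaces the sum over jumps by an integral over one added jump. By uniqueness, adding a jump at clock position $u$ does not change $C$ up to the time that clock reaches $u$. It does not change $m_r$ up to and including that time either. The substitution $u=C_{i(r')}(s)$ gives (16).

The inner integral on the right is at most $c\varepsilon M^2$. Taking $\varepsilon=0$ excludes ties. For $\varepsilon>0$, the expected measure of relevant pairs with birth times within $\varepsilon$ is at most $c\varepsilon\,\mathbb EM^2$. Integration in $\varepsilon$ bounds $\mathbb E\,\Xi_\lambda$. The same argument with the integrand $1_{\{s=t\}}$ gives $m_{r'}(\{t\})=0$. □

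***Proof of Proposition 4***

First consider the mollified system. For a born internal particle $P=(r,x)$, put

$$g(P)=\delta^k_{i(r)}(T(P))\big/R_{i(r)}(T(P)).$$

Put $g=1$ on the $k$th hidden jump, and $g=0$ on the root and the other external particles. Differentiate (4) in $\sigma_k$, and use $L_r'(C_{i(r)})R_{i(r)}\,\mathrm ds=m_r(\mathrm ds)$. This gives

$$\delta^k_j(s)=\int_{T(P')\le s}v_{r'j}e^{-\rho(s-T(P'))}g(P')\,\mathrm dP'\qquad(j\le d). \tag{17}$$

The measures $m_r$ have no atoms, so precedence agrees with the order of birth times. By (5), the total acceptance weight in the parent rule is $R_j(s)/K_1$. Equation (17) therefore says that $g(P)$ is the expected value of $g$ at the parent of $P$. Since $g$ is bounded and lineages terminate, $g=f_k$. Substitution into (15) proves (12) for the mollified map.

By Proposition 3 and Fubini's theorem, we may now fix $(\omega,\sigma)$ for which the two exceptional sets in that proposition are null. Use the same particle space for every $\varepsilon$. Mollification moves $\inf\{u:L_r(u)\ge x\}$ by at most $\varepsilon$. Proposition 1 and (7) show that, for almost every particle, the property of being born is eventually constant and the birth time converges.

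Run all lineages with the same candidates and the same uniform acceptance variables. The limiting lineage is almost surely decided by finitely many strict inequalities. The mollified lineage therefore agrees with it for small $\varepsilon$. By dominated convergence, the mollified derivatives converge to the right side of (12).

These derivatives are uniformly bounded, and the mollified maps converge uniformly to $F$. The limit is thus the weak derivative of $-F$, which equals its derivative almost everywhere. The bounds and the sign of the determinant pass to the limit from the proof of Proposition 2. □

## Appendix C: Proof of Theorem 1

***Exactness with bridges.*** Revealing the drivers by (P1)–(P3) has the same law as querying paths drawn in advance. We may therefore condition on $\omega$.

The set $F(\partial J)$ is null, and $F$ maps null sets to null sets. By Proposition 3, every comparison in **Section 4** is almost surely decided in finite time. By Proposition 4, a proposal in $F(J)$ is accepted with probability proportional to (11). The overall success probability is

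$$\frac{\kappa\,n!\,K_2^n\,|J|}{\text{volume of the proposal cube}}\ge\frac1K.$$

The accepted point has the conditional law of $F(\sigma)$. Given $\omega$, the pair $(R(t),C(t))$ is the function of $F(\sigma)$ evaluated in Step 5. Proposition 1 now gives exactness.

***Removal of bridges.*** The sampler reads countably many *seeds*, namely uniform variables and the finite lists of **Section 3.2**. It also reads countably many paths, which are independent given the seeds. These are the internal drivers, the pieces of the external drivers in each window, and their continuations after each $s_w$.

Each path is queried only in a countable set determined by the seeds. This set consists of dyadic numbers, dyadic multiples of $t$, endpoints of windows and of the intervals $J_k$, and coordinates of the points $C^\circ+2^ju_l$. Here the $u_l$ are the uniform points of a unit cube used for the proposals.

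Enumerate all seeds and all these path values, placing each value after the seeds on which its definition depends. The first $j$ items can be sampled without (P3), by sorting the points of each path and adding independent increments. Let $E_j$ be the event that the sampler stops within $j$ operations and reads only the first $j$ items. Put $E_0=\emptyset$. The first $j$ items decide $E_{j-1}$ and $E_j$, and these events increase to an event of probability one.

At stage $j=1,2,\dots$, draw independent copies of the first $j$ items until one lies outside $E_{j-1}$. If it lies in $E_j$, return its output. Otherwise, pass to the next stage.

By induction, stage $j$ is reached with probability $\mathbb P(E_{j-1}^c)$. It therefore contributes exactly the output law restricted to $E_j\setminus E_{j-1}$. The procedure terminates almost surely and has the correct law. Successive steps prove (i).

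***Moments.*** Assume (H2). For $a\ge1$ and $p\ge2$, we have $\mathbb E|L_r(a)-\mathbb EL_r(a)|^p\le c_pa^{p/2}$. The choice of $t_0$ and Markov's inequality give

$$\mathbb P(\bar C>2^j)\le c_p(1+|z|)^p2^{-jp/2}.$$

Hence every moment of $M$ and $W$ is polynomially bounded in $1+|z|+\ell^{-1}+t^{-1}$. The same holds for $\Gamma=\sum y^\gamma$, where the sum runs over the jumps of the stopped drivers. Indeed, the corresponding unstopped sums are subordinators with all moments.

By (14), the stopping labels in window $w$ have moments polynomially bounded in $w/(\ell t)$. So do the lengths of the lists, since the number of labels below $x$ is Poisson with mean at most $cx$. Also $y_k^{-1}\le\theta_k$. The Cauchy–Schwarz inequality and the tail of $W$ control the sums of these variables over $w\le W$.

Enlarge $\Lambda$ by $\Gamma$ and by these sums. Then every $\mathbb EK$ is polynomially bounded in $1+|z|+\ell^{-1}+t^{-1}$.

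***Cost of accuracy.*** Fix $\gamma<\gamma_1<\gamma_2<\gamma_3<1$. By subadditivity of $y^\gamma$, at most $\Gamma\varepsilon^{-\gamma}$ cells of any dyadic generation have increment greater than $\varepsilon$. The solver in Proposition 1 uses $O(\log(2\bar C/\varepsilon))$ generations. The other bisections contribute further logarithmic factors. Therefore $F$, $F^{-1}$ and birth times can be computed within $\varepsilon\le1$ at cost $K\varepsilon^{-\gamma_1}$.

A tilted increment on an interval of length at most $1/(\theta_k\mathbb ES_r(1))$ is accepted with probability at least $e^{-1}$, by Jensen's inequality. After subdividing the intervals $J_k$ accordingly, Steps 1 and 2 cost at most $K$.

***Cost of comparisons.*** A comparison with margin $\Delta$ costs at most $K(1+\Delta^{-\gamma_1})$. There are three kinds.

First, the $\varepsilon$-neighbourhood of $F(\partial J)$ has volume at most $K\varepsilon$ for $\varepsilon\le1$, by (10). The membership test thus has conditional expected cost at most $K$.

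Second, a comparison with a fresh uniform variable has margin below $\varepsilon$ with probability at most $c\varepsilon$. It also has conditional expected cost at most $K$.

Third, consider the comparisons of birth times in one lineage. Let $P_0$ be the initial particle and $P_1,P_2,\dots$ the independent candidates. The number $G$ of candidates used is dominated by a geometric variable of mean $K$. For a relevant pair, put $\Delta_{ll'}=|T(P_l)-T(P_{l'})|$, and put $\Delta_{ll'}=1$ otherwise. By Young's inequality, these comparisons cost at most

$$K\sum_{0\le l<l'\le G}\Delta_{ll'}^{-\gamma_1}\le\sum_{0\le l<l'}(l')^{-3}\Big(\Delta_{ll'}^{-\gamma_2}+(KG^3)^{\gamma_2/(\gamma_2-\gamma_1)}\Big).$$

Given $\omega$ and the preimage $\sigma$ of the proposal, the expectation is at most $K(1+\Xi_{\gamma_2})$.

Wald's identity gives a bound of the same form for the whole acceptance coin. Integrate over the proposal using $|\det F'|\le K$, and apply Wald's identity to the proposals. The conditional expected cost of the step is at most

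$$K\big(1+\mathbb E[\Xi_{\gamma_2}\mid\omega]\big). \tag{18}$$

To account for memory operations, store revealed values in dyadic trees, with non-dyadic points in lists at the leaves. This multiplies the cost by at most a polynomial in $K$ and the number of proposals. Given $\omega$, the proposals are independent trials stopped at the first success, so (18) keeps its form.

Young's inequality, applied inside the double integral, gives $K\Xi_{\gamma_2}\le\Xi_{\gamma_3}+K'$ for another bound $K'$ of the same kind. By Proposition 3 and the moment estimates, the expectation of (18) is polynomially bounded in $1+|z|+\ell^{-1}+t^{-1}$.

***Several steps.*** Divide each interval between observation times into equal steps of length at most $t_0$. At every intermediate time $s$, the $j$th coordinate is at least $z_je^{-\rho s}$ for $j\le d$. The state at the end of a step has norm at most $cM$, so its moments are polynomially bounded in $1+|z|$. Summing the one-step bounds proves (ii). □
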